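# A Sharp Temperature Threshold Between Task Retrieval and Task Learning in Transformers on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pretrained on $K$ random Markov chains can predict by recognizing and recalling one of them (*task retrieval*) or by estimating transition probabilities from the prompt (*task learning*). We determine which behavior is selected when all weights of a constant-depth softmax transformer are trained to equilibrium by noisy gradient descent with weight decay. If $\beta$ is the inverse temperature of the noise, the transition occurs at $K=(1+o(1))\beta$. With more tasks than this, the transformer implements the add-one estimator, even when it has room to store every task and storing them would lower the loss. With fewer, its loss on a whole sequence is within $O(1)$ of that of the finite-prior Bayes predictor, and it generates from memorized chains with probability bounded away from zero. The threshold does not depend on the alphabet, the Markov order or, over a polynomial range, the sequence length and model size. The main step shows that Gaussian transformer weights store a task family at its information-theoretic cost, up to $O(1)$ nats per task. Finally, for tasks of unequal frequency, a single model retrieves almost all tasks with frequency above $1/\beta$ and learns almost all others in context.

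## 1. Introduction

Pretrained transformers adapt to a prompt without changing their weights, an ability known as *in-context learning* (ICL) (Brown et al., 2020). It has two modes (Pan et al., 2023; Lin & Lee, 2024). In *task retrieval*, the prompt selects a task stored during pretraining. In *task learning*, the prompt is the data from which the rule is estimated. Experiments find a transition from the first to the second as the number of pretraining tasks grows (Raventós et al., 2023; Lepage et al., 2025; Park et al., 2025). They also find that task learning can disappear under further training (Singh et al., 2023).

Li et al. (2026) study this transition for a mixture of $K$ Markov chains and sequences of length $T$. They show that the Bayes predictor retrieves when $K$ is small and that a transformer can represent it. They also show that loss minimizers learn when $K\gtrsim T^22^T$. In that range the Bayes predictor itself learns, so the two modes do not compete. What remains unexplained is the range in which retrieval is both representable and better, and yet the trained model learns. This leads to our question:

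*When a transformer can implement both modes, which one does training select, and where exactly is the transition?*

We answer it for the equilibrium of Langevin training, a standard model of noisy gradient descent. No weight is frozen and the network is not linearized.

### 1.1. Main Contributions

Let $\beta$ be the inverse temperature, $W$ the number of weights, and $d$ the number of free parameters of a chain.

- **Retrieval.** If $K$ is below $\beta$, a constant multiple of $W$, and $T^{d/2}$, the trained transformer nearly attains the Bayes loss (Theorem 1).
- **Learning.** If $K$ is sufficiently above any one of $\beta$, $W\log T$ and $T^{d/2}$, it implements the add-one rule on both new and pretraining tasks (Theorem 2). The diversity threshold is therefore $\min\{\beta,W,T^{d/2}\}$, up to one logarithm in the second term and a constant in the third.
- **A sharp transition.** The threshold $\beta$ is exact to a factor $1+o(1)$ (Corollary 1). It also decides whether an acquired learning solution is permanent or transient (Theorem 3).
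- **Both modes in one model.** With unequal task frequencies, the criterion applies task by task (Theorem 4).

### 1.2. Related Work

**Task retrieval and learning in ICL.** Lu et al. (2025) obtain a sharp diversity transition for linear attention on linear regression. Gibson et al. (2026) identify kinetic and representational thresholds on Markov data through experiments and minimal models. The closest ideas are those of Carroll et al. (2025) and Wurgaft et al. (2025), who explain the transition as a Bayesian trade-off between loss and complexity, using estimated or fitted quantities. Cagnetta & Christensen (2026) derive the data scale at which an ideal Bayesian learner specializes to a finite topic mixture, and observe that transformers follow it. Lavie et al. (2026) study the emergence of a copy head under a posterior over weights. To our knowledge, no earlier work proves where the loss–complexity trade-off between retrieval and learning tips for a softmax transformer with all weights trained.

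**Gibbs measures and memorization.** Our learning bound adapts the fractional-posterior argument (Barron & Cover, 1991; Zhang, 2006; Bhattacharya et al., 2019), with tasks in the role of samples. Its extension to all training times uses the monotonicity argument of Harel et al. (2025). These methods give sufficient conditions for generalization. Our main technical contribution is a converse with the same constant. Its construction borrows the counting layers of Li et al. (2026), the isolation of a narrow subnetwork (Buzaglo et al., 2024), bit extraction (Bartlett et al., 1998), and the use of an address to supply the leading bits of a stored key (Cleary, 1984).

**Notation.** Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. The constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on the fixed parameters $S,m,\varepsilon,L$ below. All statements are for sufficiently large $T$.

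## 2. Problem Setup

**Markov chain model.** Fix an alphabet size $S\ge2$ and an order $m\ge1$. A task is a transition kernel $\theta=(\theta_{uj})$, where $u\in[S]^m$ and $j\in[S]$. It has $d=S^m(S-1)$ free parameters. Under $\mathbb P_\theta$, the block $s_{1:m}$ has a fixed positive law $\mu$, and later tokens follow $\theta$. For a prefix $s_{1:n}$, let $N_{uj}$ count the transitions $u\to j$, let $N_u=\sum_jN_{uj}$, and let $u_n=s_{n-m+1:n}$.

**Definition 1** (Markov data; Li et al., 2026)**.** *The tasks $\theta_1,\dots,\theta_K$ are independent draws from the prior $\Pi$ under which the rows are independent and uniform on the simplex. Pretraining sequences and sequences from a new task have the respective laws*
$$\rho_K=\frac1K\sum_{k=1}^K\mathbb P_{\theta_k},\qquad \rho_{\rm unif}=\int\mathbb P_\theta\,\Pi(d\theta).$$

A predictor $f$ generates sequences with law $q_f(s_{1:T})=\mu(s_{1:m})\prod_{n=m}^{T-1}f(s_{n+1}\mid s_{1:n})$. The finite-prior Bayes predictor $f_K^*$ has $q_f=\rho_K$ and represents retrieval. The add-one rule
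$$f_{\rm unif}(j\mid s_{1:n})=\frac{N_{u_nj}+1}{N_{u_n}+S}$$
has $q_f=\rho_{\rm unif}$ and represents learning.

**Transformer architecture.** The model $f_w$ is an $L$-layer single-head causal transformer with residual dimension $D$, ReLU feedforward width $H$, and a linear softmax readout. Section A gives the formulas. It has $W\asymp DH$ weights. We abbreviate $q_{f_w}$ to $q_w$.

**Pretraining.** The objective is the next-token loss of a sequence,
$$\mathcal L(f)=\mathbb E_{\rho_K}\sum_{n=m}^{T-1}-\log f(s_{n+1}\mid s_{1:n}),\qquad\text{so that}\qquad \mathcal L(f)-\mathcal L(f_K^*)=\mathrm{KL}(\rho_K\|q_f).$$
Langevin training with weight decay is
$$dw=-\Big(\nabla_w\mathcal L(f_w)+\frac{w}{\beta\sigma^2}\Big)dt+\sqrt{2/\beta}\,dB_t .$$
The *trained transformer* is a sample from its Gibbs equilibrium
$$\nu(dw)\propto e^{-\beta\mathcal L(f_w)}\gamma(dw),\qquad\gamma=\mathcal N(0,\sigma^2I_W).\tag{1}$$
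The proofs use only (1). The Metropolis-adjusted Langevin algorithm, for example, leaves $\nu$ invariant and converges to it in total variation (Roberts & Tweedie, 1996). Without a subscript, $\mathbb E$ averages over both the tasks and $w\sim\nu$.

**Assumption 1.** *Fix $\varepsilon\in(0,1/2)$ and a depth $L\ge L_0$, where $L_0$ depends only on $S,m,\varepsilon$. The other parameters satisfy*
$$T^\varepsilon\le D\le H\le KT^{-\varepsilon},\qquad K\le T^{1/\varepsilon},\qquad 1\le\beta\le T^{1/\varepsilon},\qquad 1/H\le\sigma^2\le1 .$$

This allows anything from far fewer than $K$ weights to almost $K^2$.

## 3. Main Results

Put
$$\Lambda=\log\frac{T^{d/2}}K,\qquad B_0=HT^{\varepsilon/2}\le KT^{-\varepsilon/2}.$$
The number $B_0$ will bound the cost, in nats under $\gamma$, of the circuitry that does not depend on the tasks. The number $\Lambda$ is the advantage of retrieval over learning.

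**Lemma 1.** *The gap $\Gamma=\mathcal L(f_{\rm unif})-\mathcal L(f_K^*)$ satisfies $\mathbb E\Gamma\lesssim T^{d/2}/K$. If $K\le T^{d/2}$, then $\mathbb E\Gamma=\Lambda+O(1)$.*

### 3.1. Analysis of ICL Task Retrieval

**Theorem 1.** *Under Assumption 1, there are constants $C_0,c>0$ such that, if $K<\beta$, $K\le DH/C_0$ and $K\le T^{d/2}$, then*
$$\mathbb E\big[\mathcal L(f_w)-\mathcal L(f_K^*)\big]\lesssim\frac{K\log(2\beta/K)+\beta T^{-c}}{\beta-K}.\tag{2}$$

Section C contains the proof.

- The left side is the divergence from the Bayes prediction *summed* over all positions. It is $O(1)$ for fixed $\beta/K>1$, whereas the add-one rule incurs $\Lambda+O(1)$. It tends to zero when $\beta/K\to\infty$.
- Representing $f_K^*$ is not enough to prove (2). Retrieval lowers $\beta\mathcal L$ by about $\beta\Lambda$, so we need retrieving weights of Gaussian mass $e^{-K\Lambda-O(K)}$. Storing each task separately to accuracy $T^{-1/2}$ already loses a factor $e^{-K\log K}$. Setting the unused weights near zero loses far more.
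- Our construction leaves almost all individual weights unconstrained. It stores the tasks in the entries of a *product* of two feedforward matrices, and it lets the prompt supply the leading bits of each task.

**Takeaway:** When $K<\beta$, the loss saved by retrieval outweighs the cost of storing the tasks, and a transformer with $O(K)$ weights already has room for them.

### 3.2. Analysis of ICL Task Learning

We measure the total deviation from the add-one rule along a sequence by
$$v_f(s_{1:T})=\sum_{n=m}^{T-1}\big\|f(\cdot\mid s_{1:n})-f_{\rm unif}(\cdot\mid s_{1:n})\big\|_1^2 .$$
For random weights $w$, define
$$\mathrm{Err}(w)=\mathbb E\,\mathrm{Hel}^2(q_w,\rho_{\rm unif})+\mathbb E\,\mathbb E_{\rho_K}v_{f_w}+\big|\mathbb E[\mathcal L(f_w)-\mathcal L(f_{\rm unif})]\big| .$$
The first term controls predictions on new tasks, since $\mathbb E_{\rho_{\rm unif}}\min\{1,v_f\}\le9\,\mathrm{Hel}^2(q_f,\rho_{\rm unif})$ by Lemma 4. The other two concern the pretraining tasks.

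**Theorem 2.** *Under Assumption 1, with the convention $1/0=\infty$,*
$$\mathrm{Err}(w)\lesssim\frac{B_0}\beta+\min\Big\{\frac{B_0}{(K-\beta)_+},\ \frac{W\log T}K,\ \frac{T^{d/2}}K\Big\}.\tag{3}$$

Section D.1 contains the proof.

- The term $B_0/\beta$ requires the noise to be small enough for the counting circuit to form.
- The three terms in the minimum correspond to three causes of task learning: training noise, limited capacity, and a Bayes predictor that already learns. The first applies even when $K\ll W$ and $K\ll T^{d/2}$.
- The required $K$ is polynomial in $T$, and its exponent need not grow with $d$. Theorem 4 of Li et al. (2026) requires exponentially many tasks.

**Takeaway:** When $K>\beta\gg B_0$, training selects the add-one rule, and the model applies it even to the tasks it was trained on.

### 3.3. The Transition

To detect memorized generations, let $\mathcal A$ be the set of sequences $s_{1:T}$ whose estimated kernel $\bar\theta_{uj}=(N_{uj}+1)/(N_u+S)$ lies within $T^{-1/2+\varepsilon/(2d)}$ of some $\theta_k$ in every entry.

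**Corollary 1.** *Suppose that Assumption 1 holds, that $K\le\min\{DH/C_0,\,T^{d/2-\varepsilon}\}$, and that $\beta/K\to\eta\in(0,\infty)$ as $T\to\infty$.*

*(i) If $\eta<1$, then*
$$\mathbb E[\mathcal L(f_w)-\mathcal L(f_K^*)]=\Lambda+O(1)\to\infty,\qquad \mathbb E\,\mathrm{TV}(q_w,\rho_{\rm unif})\to0,\qquad \mathbb E\,q_w(\mathcal A)\to0 .$$

*(ii) If $\eta>1$, then with $\xi=C\log(2\eta)/(\eta-1)$,*
$$\mathbb E[\mathcal L(f_w)-\mathcal L(f_K^*)]\le\xi+o(1),\qquad \min\big\{\mathbb E\,\mathrm{TV}(q_w,\rho_{\rm unif}),\ \mathbb E\,q_w(\mathcal A)\big\}\ge e^{-\xi}-o(1).$$
*The excess loss on new tasks satisfies $\mathbb E\,\mathrm{KL}(\rho_{\rm unif}\|q_w)\ge-\log(1-e^{-\xi})-o(1)$.*

Thus the training loss, the behavior on new tasks and the generated sequences all change at the same point. For binary first-order chains, an admissible example is $K=T^{0.9}$ and $D=H=T^{0.8}$, with about $T^{0.7}$ weights per task.

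The next result follows a model that has already acquired task learning. Let $\nu_\infty$ be the law (1) with $\rho_{\rm unif}$ in place of $\rho_K$.

**Theorem 3.** *Under Assumption 1, let $w_0\sim\nu_\infty$ be independent of the tasks. Let $(w_t)$ be any Markov process that, given the tasks, leaves $\nu$ invariant. Then $\mathbb E\,\mathrm{KL}(\rho_{\rm unif}\|q_{w_0})\le2B_0/\beta$, and the following hold.*

*(i) (Permanence.) If $\beta<K$, then $\sup_t\mathrm{Err}(w_t)\lesssim B_0/\beta+B_0/(K-\beta)$.*

*(ii) (Transience.) In the setting of Corollary 1(ii), if the process converges to $\nu$ in total variation, then $\lim_t\mathbb E\,\mathrm{TV}(q_{w_t},\rho_{\rm unif})$ and $\lim_t\mathbb E\,q_{w_t}(\mathcal A)$ are at least $e^{-\xi}-o(1)$.*

Sections D.2 and D.3 prove these two results.

## 4. Extension to Unequal Task Frequencies

Now let task $k$ have a deterministic frequency $\pi_k$, so that $\rho_\pi=\sum_k\pi_k\mathbb P_{\theta_k}$ replaces $\rho_K$ in the loss. For one task, define the gain over the add-one rule and the deviation from it:
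$$g_f(\theta)=\mathbb E_{\mathbb P_\theta}\log\frac{q_f(s_{1:T})}{\rho_{\rm unif}(s_{1:T})},\qquad V_f(\theta)=\mathbb E_{\mathbb P_\theta}v_f .$$
We write $g_w$ and $V_w$ when $f=f_w$.

**Theorem 4.** *Suppose that Assumption 1 holds, that $K\le\min\{DH/C_0,T^{d/2}\}$, and that $\beta\pi_k\in[\varepsilon,1-\varepsilon]\cup[1+\varepsilon,1/\varepsilon]$ for all $k$. Then*
$$\sum_{k:\,\pi_k>1/\beta}\mathbb E\,|g_w(\theta_k)-\Lambda|\;+\sum_{k:\,\pi_k<1/\beta}\mathbb E\big[|g_w(\theta_k)|+V_w(\theta_k)\big]\lesssim K .$$

Section E contains the proof. When $\Lambda\to\infty$, Markov's inequality gives the following picture, with $o(K)$ exceptional tasks in expectation. Each task more frequent than $1/\beta$ receives the full retrieval gain $(1+o(1))\Lambda$. Each rarer task has gain and deviation $o(\Lambda)$.

## 5. Conclusions

At the equilibrium of Langevin training, a transformer with enough capacity retrieves a task when its frequency exceeds the temperature, and otherwise learns it in context. The constant is one because the loss that retrieval saves on one sequence equals the information needed to store one task, and transformer weights attain that storage cost.

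The results have limits. We do not bound the time to reach equilibrium, and isotropic noise is only a model of minibatch noise. The depth is a large constant, and $S$ and $m$ are fixed. In the retrieval phase we prove that the model loses optimality on new tasks, but not that it maps every new prompt to the closest stored chain. A small training loss cannot imply that: the mixture $(1-\delta)\rho_K+\delta\rho_{\rm unif}$ has excess loss at most $-\log(1-\delta)$ in pretraining and at most $\log(1/\delta)$ on new tasks.

# Appendices

## A. Transformer Architecture

Prepend $s_0=\mathrm{BOS}$ and embed $x_n=\Phi e_{s_n}\in\mathbb R^D$. Each of the $L$ layers, with its own weights, applies
$$\tilde x_n=x_n+\mathbf W_O\sum_{i=0}^n\mathrm{att}_{n,i}\mathbf W_Vx_i,\qquad x_n\leftarrow\tilde x_n+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\tilde x_n),$$
where
$$\mathrm{att}_{n,i}\propto\exp\big(\langle\mathbf W_Kx_i,\mathbf W_Qx_n\rangle+p_{\min\{n-i,2\}}\big).$$
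The attention matrices are $D\times D$, the matrices $\mathbf W_1$ and $\mathbf W_2^\top$ are $H\times D$, and $p_0,p_1,p_2$ are relative position biases. The prediction is $f_w(\cdot\mid s_{1:n})=\mathrm{softmax}(\mathbf W_{\rm out}x_n)$. The vector $w$ lists all these parameters.

**Lemma 2.** *Let $R\ge1$. On the cube $\|w\|_\infty\le R$, every output logit is $(TR)^C$-Lipschitz in $\|\cdot\|_\infty$. Perturbing each attention distribution by at most $\zeta$ in $\ell_1$ moves the logits by at most $(TR)^C\zeta$.*

*Proof.* All dimensions are at most $T^{1/\varepsilon}$, and attention takes convex combinations. By induction over the $L$ layers, all activations and scores are at most $(TR)^C$. ReLU is 1-Lipschitz, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each layer therefore amplifies an error in its inputs, weights or attention by at most $(TR)^C$. □

## B. Properties of the Bayes Predictors

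Identify a kernel with its $d$ coordinates $(\theta_{uj})_{j<S}$. The prior $\Pi$ then has constant density $\varrho=((S-1)!)^{S^m}$ on its support. Let $\theta_{\min}=\min_{u,\,j\le S}\theta_{uj}$. Each entry has a bounded density, so $\Pi(\theta_{\min}\le t)\lesssim t$ and $\mathbb E\log(1/\theta_{\min})=O(1)$. Dirichlet integration gives
$$\rho_{\rm unif}(s_{1:n})=\mu(s_{1:m})\prod_u\frac{(S-1)!\prod_jN_{uj}!}{(N_u+S-1)!}.\tag{4}$$
The posterior of row $u$ is Dirichlet with mean $\bar\theta_{u\cdot}$, and each of its coordinates has variance at most $1/(1+N_u)$.

**Lemma 3.** *Let $m\le n\le T$, and let $x$ range over $[S]^n$.*

*(i) $\sup_\theta\mathbb P_\theta(x)\le T^d\rho_{\rm unif}(x)$.*

*(ii) $\mathbb E\sum_x\rho_\pi(x)^2/\rho_{\rm unif}(x)\le1+Cn^{d/2}\sum_k\pi_k^2$.*

*(iii) $\mathbb E_{\mathbb P_\theta}[1/(1+N_u(s_{1:n}))]\le2m/(n\theta_{\min}^m)$.*

*(iv) For sequences of length $T$, $\mathbb E_{\theta\sim\Pi}\mathrm{KL}(\mathbb P_\theta\|\rho_{\rm unif})\ge\frac d2\log T-C$.*

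*Proof.* (i) A multinomial probability is at most one, so $\prod_j\theta_{uj}^{N_{uj}}\le\prod_jN_{uj}!/N_u!$. By (4), the ratio is at most $\prod_u\binom{N_u+S-1}{S-1}\le T^d$.

(ii) By independence, the off-diagonal terms contribute at most one. For the diagonal terms, use $\mathbb E_\Pi[\mathbb P_\theta(x)^2]\le\rho_{\rm unif}(x)\sup_\theta\mathbb P_\theta(x)$ and Fact 1 in Section F.

(iii) The case $n=m$ is trivial. Otherwise consider the $r=\lfloor(n-1)/m\rfloor-1$ disjoint blocks of length $m$ ending at $2m,3m,\dots,(r+1)m$. Given its past, each equals $u$ with probability at least $p=\theta_{\min}^m$. Hence $N_u$ stochastically dominates $\mathrm{Bin}(r,p)$. Now use $\mathbb E[1/(1+\mathrm{Bin}(r,p))]\le1/((r+1)p)$ and $r+1\ge n/(2m)$.

(iv) The left side is the prior differential entropy minus the expected posterior differential entropy. The Gaussian maximum-entropy bound on each coordinate shows that it is at least
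$$-\log\varrho-\frac{S-1}2\sum_u\mathbb E\log\frac{2\pi e}{1+N_u}.$$
Apply Jensen's inequality given $\theta$, and then (iii). □

*Proof of Lemma 1.* We have $\Gamma=\mathrm{KL}(\rho_K\|\rho_{\rm unif})$. Jensen's inequality and Lemma 3(ii) give $\mathbb E\Gamma\le\log(1+CT^{d/2}/K)$. Since $\rho_K\ge\mathbb P_{\theta_k}/K$, Lemma 3(iv) gives $\mathbb E\Gamma\ge\Lambda-C$. □

**Lemma 4.** *Let $f$ be a fixed positive predictor, $h^2=\mathrm{Hel}^2(q_f,\rho_{\rm unif})$, and $\alpha\in[0,1]$. Then*
$$\mathbb E_{\Pi}\,e^{\alpha g_f+\alpha(1-\alpha)V_f/2}\le1,\qquad\mathbb E_{\Pi}\,e^{(g_f+h^2)/2}\le1,\qquad\mathbb E_{\rho_{\rm unif}}\min\{1,v_f\}\le9h^2 .$$

*Proof.* For distributions $p,q$, let $r\propto p^\alpha q^{1-\alpha}$. Pinsker's inequality gives
$$-\log\sum_jp_j^\alpha q_j^{1-\alpha}=\alpha\mathrm{KL}(r\|p)+(1-\alpha)\mathrm{KL}(r\|q)\ge\tfrac12\alpha(1-\alpha)\|p-q\|_1^2 .$$
Put $Y=q_f/\rho_{\rm unif}$. Applying this inequality one token at a time yields
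$$\mathbb E_{\rho_{\rm unif}}\big[Y^\alpha e^{\alpha(1-\alpha)v_f/2}\big]\le1.\tag{5}$$
Also $\mathbb E_{\rho_{\rm unif}}\sqrt Y=1-h^2/2\le e^{-h^2/2}$. The first two claims follow by Jensen's inequality under each $\mathbb P_\theta$.

At $\alpha=1/2$, (5) gives $\mathbb E_{\rho_{\rm unif}}[\sqrt Y\,v_f]\le4h^2$. The last claim follows from $\min\{1,v_f\}\le2\sqrt Y\,v_f+(1-\sqrt Y)^2$. □

**Lemma 5.** *Let $w$ have a task-dependent law $\nu'$, and let $\gamma'$ be a fixed law. If $\mathbb E_{\theta\sim\Pi}e^{\psi_k(w,\theta)}\le1$ for all $k$ and $w$, then*
$$\mathbb E\sum_k\psi_k(w,\theta_k)\le\mathbb E\,\mathrm{KL}(\nu'\|\gamma').$$

*Proof.* For $\Psi=\sum_k\psi_k(w,\theta_k)$, the Donsker–Varadhan inequality gives $\int\Psi\,d\nu'\le\mathrm{KL}(\nu'\|\gamma')+\log\int e^\Psi d\gamma'$. The last term has nonpositive mean, by Jensen's inequality and the independence of the tasks. □

In the remaining proofs, $\pi_k=1/K$ unless stated otherwise. Define
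$$\bar g(w)=\sum_k\pi_kg_w(\theta_k)=\mathcal L(f_{\rm unif})-\mathcal L(f_w),\qquad Z=\int e^{\beta\bar g}\,d\gamma .$$
Lemma 3(i) gives $\bar g\le d\log T$. Since $d\nu=e^{\beta\bar g}d\gamma/Z$,
$$\mathrm{KL}(\nu\|\gamma)=\beta\int\bar g\,d\nu-\log Z.\tag{6}$$

## C. Proofs in Section 3.1

### C.1. Gaussian Weights Simulate a Random Table

A *table* $z$ has $A$ addresses, each holding $b$ words from $\{0,\dots,M-1\}$, where $b\le T^{\varepsilon/50}$ and $M\le T^{O(1)}$. A *table machine* is a pair of constant-depth threshold circuits of size at most $T^{\varepsilon/50}$. The first maps the binary encoding of the counts $(N_{uj})$ and the context $u_n$ to an address. The second maps this encoding and the $b$ words at that address to $S$ logits with $O(\log T)$ binary digits.

**Proposition 1.** *Under Assumption 1, consider a table machine with $Ab\le DH/12$, and let $L$ be sufficiently large in terms of its constants. Fix $C_1>0$. For a set $\mathcal Z$ of tables, let $\Omega$ consist of the weights whose logits, at all prefixes, are within $T^{-C_1}$ of those of the machine with some fixed table $z\in\mathcal Z$. Then*
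$$\gamma(\Omega)\ge e^{-B_0-5Ab}\,\frac{|\mathcal Z|}{M^{Ab}} .$$

*Proof.* Let $U=\lfloor T^{\varepsilon/10}\rfloor$. Call a residual coordinate, head coordinate or neuron *core* if its index is at most $U$. The *control weights* are $\Phi$, $\mathbf W_{\rm out}$, the position biases, and every other matrix entry with a core row or a core column. There are $O(UH)$ of them. The rest are *bulk weights*.

We specify a template for the control weights that does not depend on $z$. Entries not mentioned are zero. For now, the bulk weights are arbitrary in $[-R,R]$, where $R=T^{2/\varepsilon}$. We treat attention with a score gap of at least $U-2$ as hard attention. By Lemma 2, the resulting error is smaller than any power of $1/T$.

**Step 1: Counting and addressing.** The embedding writes three things to the core: the constant 1, a BOS flag, and the one-hot token, which is zero at BOS. In this step the only nonzero control entries of the layer matrices connect core indices to core indices. By induction, all non-core activations vanish and the bulk weights have no effect.

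In layer $j\le m$, set $p_1=U$ and copy the token at lag $j-1$ from the preceding position into fresh coordinates. Position $n$ then holds the one-hot vectors of $s_n,\dots,s_{n-m}$, with zeros for indices below one. The feedforward part of layer $m$ forms the indicators of $s_{n-m:n}=(u,j)$, each as $\mathrm{ReLU}(\text{a sum of }m+1\text{ indicators}-m)$. Uniform attention in layer $m+1$ produces $N_{uj}/(n+1)$ and, from the BOS flag, $1/(n+1)$.

By Lemma 7, further core layers recover the binary counts and run the first circuit. Put $D'=\lfloor D/10\rfloor$. Using division with remainder, write the address in binary as a row $r\le D'$ and a column $t\le\lceil A/D'\rceil$.

**Step 2: Selecting the row.** Let $\kappa=T^{-C}$ for a large $C$ depending only on $\varepsilon$. In the next layer, give $D'$ non-core neurons, indexed by $r'$, the preactivations
$$\kappa\big(1-\text{BOS flag}-\mathrm{Ham}(r,r')\big).$$
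The Hamming distance is affine in the bits of $r$, so this uses only control weights, each of size at most $\sigma$. At BOS no neuron fires. Elsewhere only neuron $r$ fires, with output $\kappa$.

Let $\mathbf C\in\mathbb R^{(D-U)\times D'}$ be the bulk block of $\mathbf W_2$ belonging to these neurons. The non-core part of the residual stream now equals $\kappa\mathbf C_r$, where $\mathbf C_r$ is column $r$.

**Step 3: Selecting the column.** In the following layer, use one core query–key pair to give BOS the score $U$. The bulk weights contribute at most $D^3R^4\kappa^2\le1$ to the absolute value of any score. Attention therefore goes to BOS. The value vector there is zero, so attention leaves the stream unchanged.

Take $b\lceil A/D'\rceil\le H-U$ non-core neurons, indexed by $(t',i)$ with $i\le b$. Let $a_{t',i}$ be the bulk part of the corresponding row of $\mathbf W_1$, and define
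$$y_{r',t',i}=\frac{\langle a_{t',i},\mathbf C_{r'}\rangle}{\sigma^2\sqrt D}.$$
Choose their control weights, again of size at most $\sigma$, so that the preactivations are
$$\kappa\sigma^2\sqrt D\,\big(y_{r,t',i}-\mathrm{Ham}(t,t')\big).$$
Neuron $(t',i)$ writes with weight $\sigma$ to a fresh core coordinate labeled $i$.

Pad the table to $J=D'b\lceil A/D'\rceil\le Ab+Db$ words. Let $E_z$ be the event that all bulk weights lie in $[-R,R]$ and
$$My_{r',t',i}\in\big[z_{r',t',i},\ z_{r',t',i}+\tfrac12\big]\quad\text{for all }r',t',i.$$
On $E_z$ every $y$ lies in $[0,1]$, so coordinate $i$ receives exactly $\kappa\sigma^3\sqrt D\,y_{r,t,i}$.

**Step 4: Output.** By Lemma 7, later core layers recover the words, run the second circuit and write its logits, which $\mathbf W_{\rm out}$ reads. Non-core coordinates may now be nonzero, but they cannot influence the core. Indeed, the core rows of $\mathbf W_O$ vanish, core neurons read only core coordinates, and only core neurons write to core coordinates. Unused layers leave the core unchanged.

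**Step 5: Probability of the bulk event.** By Fact 2, with probability at least $1/2$ all singular values of $\mathbf C$ lie in $[\sigma\sqrt D/2,\,2\sigma\sqrt D]$. Given such a $\mathbf C$, the vectors $(y_{r',t',i})_{r'\le D'}$ are independent centered Gaussians whose covariance has eigenvalues in $[1/4,4]$. Each has density at least
$$(8\pi)^{-D'/2}e^{-2D'}\ge e^{-4D'}\quad\text{on }[0,1]^{D'}.$$
The interval conditions thus hold with probability at least $\frac12(e^{-5}/M)^J$. A bulk weight exceeds $R$ in absolute value with probability at most $2We^{-R^2/2}$. This is negligible in comparison, since $J\le DH\le R$. Hence
$$\gamma(E_z)\ge\tfrac14e^{-5J}M^{-J}.$$
The events $E_z$ are disjoint. Summing over $\mathcal Z$ and all paddings gives probability at least $\frac14e^{-5Ab-5Db}|\mathcal Z|/M^{Ab}$.

**Step 6: Probability of the control event.** By Lemma 2, it suffices that each control weight be within $T^{-C}$ of its template value, for a large $C$. Of the template values, $O(U^2)$ have size at most $U$, and the rest have size at most $\sigma$. Since $1/H\le\sigma^2\le1$, the negative log-probability of this event is
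$$O(UH\log T+U^4H)\le B_0/2.$$
It is independent of the bulk event, and $5Db+\log4\le B_0/2$. □

### C.2. A Table for the Task Family

Put $\lambda=\lceil T^c\rceil$, where $c>0$ is sufficiently small in terms of $S,m,\varepsilon$, and let $C_0=12(\varrho+1)$. We allow unequal frequencies and store only a subset $F$ of the tasks, so that the result also serves Theorem 4.

**Proposition 2.** *Suppose that Assumption 1 holds, $K\le\min\{DH/C_0,T^{d/2}\}$, and $\max_k\pi_k\le1/(\varepsilon^2K)$. Fix $F\subseteq[K]$, an integer $1\le\chi\le T^{1/\varepsilon}$, and $\delta\in\{1/\lambda,1/2\}$. There is a random list of kernels $\tilde\theta_1,\dots,\tilde\theta_{K'}$, with $K'\le|F|+K/\lambda^2$, such that*
$$Q=\delta\rho_{\rm unif}+\frac{1-\delta}{K'}\sum_{i=1}^{K'}\mathbb P_{\tilde\theta_i}$$
*has the following properties.*

*(i) There is a set $F_0\subseteq F$ with $\mathbb E|F\setminus F_0|\lesssim K/\lambda^2$, and an injection $k\mapsto i(k)$ on $F_0$ with $\mathrm{KL}(\mathbb P_{\theta_k}\|\mathbb P_{\tilde\theta_{i(k)}})\le1/\chi$.*

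*(ii) The partition function satisfies*
$$\mathbb E\log Z\ge\beta\,\mathbb E\,\mathbb E_{\rho_\pi}\log\frac Q{\rho_{\rm unif}}-|F|\Lambda-CK\log(2\chi)-\frac{C\beta}\lambda .$$

*Proof.* **Step 1: The list.** Let $G=\lfloor K^{1/d}\lambda^{-(m+4)}\rfloor$. Since $K\ge T^{2\varepsilon}$ and $c$ is small, $G\ge S\lambda^2$. Since $d\ge2$, also $G^d\le K\lambda^{-10}$.

Divide $[0,1]^d$ into $G^d$ equal cells. For a cell $I$, let $a_I$ be the minimum of $\theta_{\min}$ over its closure, with the last entry of each row defined by the row sum. Call $I$ *interior* if $a_I\ge\lambda^{-2}$. The *box* of an interior cell is obtained by moving each face inward by $1/(\lambda^2G)$. Divide this box into $M_I=\ell_I^d$ equal sub-boxes, where $\ell_I$ is the least power of two with $G^2\ell_I^2a_I\ge S^3\chi T$. As $G\le\sqrt T$,
$$M_I\lesssim(\chi T/a_I)^{d/2}G^{-d}.\tag{7}$$

Let $b=\lfloor\varrho|F|G^{-d}\rfloor+1$. In each box, keep the first $b$ tasks of $F$ that fall in it, in index order. If there are fewer, add independent uniform points of the box until there are $b$. These $b$ points are independent and uniform in the box. Round each to the lower corner of its sub-box. The rounded points from all boxes form the list, and $F_0$ is the set of tasks kept. There are at most $G^d/\varrho$ interior cells, so $K'\le|F|+G^d$.

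A task misses all boxes only if $\theta_{\min}\le2\lambda^{-2}$ or it is within $1/(\lambda^2G)$ of a cell face. This has probability $O(\lambda^{-2})$. The number of tasks of $F$ in a box is binomial, with mean below $b$ and variance at most $\varrho K/G^d$. The expected total overflow is therefore at most $\sqrt{\varrho KG^d}\lesssim K\lambda^{-5}$.

Rounding changes each entry by at most $S/(G\ell_I)$. Bounding KL by the chi-squared divergence, each row has divergence at most $S^3/(G^2\ell_I^2a_I)\le1/(\chi T)$. The chain rule proves (i).

**Step 2: A predictor that reads one cell.** Put $N_*=\lambda^5G^2$. Let $\tau$ be the first $n$ with $\min_uN_u\ge N_*$, or $T$ if there is none. Let $f^\circ$ use the add-one rule for $n<\tau$ and the conditional probabilities of $Q$ for $n\ge\tau$.

Consider a prefix $x$ with $\min_uN_u\ge N_*$. Let $I$ be the cell containing its empirical kernel $\hat\theta_{uj}=N_{uj}/N_u$. A list entry $\tilde\theta$ from any other cell differs from $\hat\theta$ by at least $1/(\lambda^2G)$ in some coordinate. Pinsker's inequality and Lemma 3(i) give
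$$\mathbb P_{\tilde\theta}(x)=\mathbb P_{\hat\theta}(x)\,e^{-\sum_uN_u\mathrm{KL}(\hat\theta_{u\cdot}\|\tilde\theta_{u\cdot})}\le e^{-2\lambda}T^d\rho_{\rm unif}(x).$$
Moreover, $Q(xj)\ge\delta\rho_{\rm unif}(x)/(T+S)$ for each next token $j$. Deleting all entries outside $I$ therefore changes $\log Q(xj)$ by less than any power of $1/T$.

We can now approximate $f^\circ$ by a table machine. Its addresses are the $A=G^d$ cells, and its word range is $M=\max_IM_I$, a multiple of every $M_I$. A word $z$ at an interior cell $I$ encodes the sub-box numbered $z\bmod M_I$. Words at other cells are ignored. If $\min_uN_u<N_*$, the machine outputs $\log(N_{u_nj}+1)$. Otherwise it reads the cell of $\hat\theta$ and outputs the logarithm of the truncated sum for $Q(xj)$, omitting the common factor $\mu(s_{1:m})$.

The cell, the tests and the decoding require only integer arithmetic. By (4), the logarithm of each of the at most $b+1$ summands is a combination of logarithms and log-factorials. To obtain the logarithm of their sum, subtract the largest, exponentiate, add, and take a logarithm. By Fact 3 and Lemma 6, any fixed inverse-polynomial accuracy is achieved in constant depth and in size polynomial in $b$, $\lambda$ and $\log T$. Since $b\lesssim\lambda^{(m+4)d}$, this size is at most $T^{\varepsilon/50}$ for small $c$. Also $Ab\le(\varrho+1)K\le DH/12$.

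Let $\mathcal Z$ be the set of tables that encode, in every interior cell, the same multiset as our list. All of them give the same $Q$. Choose the accuracy so that the weights supplied by Proposition 1 satisfy $|\log f_w-\log f^\circ|\le1/(\beta T)$ everywhere. Then
$$\log Z\ge\beta\,\mathbb E_{\rho_\pi}\log\frac{q_{f^\circ}}{\rho_{\rm unif}}+\log\frac{|\mathcal Z|}{M^{Ab}}-CK.\tag{8}$$

**Step 3: The cost of the table.** In each interior cell, our multiset has the same law as the multiset encoded by a uniformly random table. Hence $-\mathbb E\log(|\mathcal Z|/M^{Ab})$ is the sum of the entropies of these multisets. There are $\binom{M_I+b-1}b\le(e(1+M_I/b))^b$ possibilities in cell $I$.

Using (7), $K'\le bG^d$ and $K'\le2K$,
$$1+\frac{M_I}b\lesssim(\chi/a_I)^{d/2}\,e^\Lambda\,\frac{2K}{K'} .$$
On an interior cell, $\theta_{\min}\le a_I+S/G\le2a_I$. Comparison with the integral of $\log(2/\theta_{\min})$ gives $b\sum_I\log(1/a_I)\lesssim bG^d\lesssim K$. Finally, $K'\log(2K/K')\le K$ and $K'\Lambda\le|F|\Lambda+K$. Therefore
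$$-\mathbb E\log\frac{|\mathcal Z|}{M^{Ab}}\le|F|\Lambda+CK\log(2\chi).\tag{9}$$

**Step 4: The cost of waiting until $\tau$.** By the definition of $f^\circ$,
$$\log\frac{q_{f^\circ}}{\rho_{\rm unif}}(s_{1:T})=\log\frac Q{\rho_{\rm unif}}(s_{1:T})-\log\frac Q{\rho_{\rm unif}}(s_{1:\tau}).\tag{10}$$
Let $Y_n=(\rho_\pi/\rho_{\rm unif})(s_{1:n})$ and $\phi(y)=y\log y-y+1\ge0$. Nonnegativity of KL for the stopped sequence gives
$$\mathbb E_{\rho_\pi}\log\frac Q{\rho_{\rm unif}}(s_{1:\tau})\le\mathbb E_{\rho_\pi}\log Y_\tau=\mathbb E_{\rho_{\rm unif}}\phi(Y_\tau).$$

Put $n_0=\lambda^{2m+2}N_*$, so that $n_0\le K^{2/d}/\lambda<T$. Under $\rho_{\rm unif}$, the process $\phi(Y_n)$ is a nonnegative submartingale. The event $\{\tau\le n_0\}$ thus contributes at most $\mathbb E_{\rho_{\rm unif}}\phi(Y_{n_0})$. By $\phi(y)\le(y-1)^2$ and Lemma 3(ii), the mean of this quantity over the tasks is $O(n_0^{d/2}/K)=O(1/\lambda)$.

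On $\{\tau>n_0\}$, Lemma 3(i) gives $\phi(Y_\tau)\le1+Y_\tau d\log T$. For each sequence, $Y_\tau$ has mean one over the tasks. By Lemma 3(iii) and Markov's inequality,
$$\rho_{\rm unif}(\tau>n_0)\le\Pi(\theta_{\min}<\lambda^{-2})+\frac{CN_*\lambda^{2m}}{n_0}\lesssim\lambda^{-2}.$$
This event therefore also contributes $O(1/\lambda)$. Substituting these bounds and (9)–(10) into (8) proves (ii). □

### C.3. Proof of Theorem 1

Apply Proposition 2 with $F=[K]$, $\chi=\lceil\beta/K\rceil$ and $\delta=1/\lambda$. We have
$$Q\ge\sum_{k\in F_0}\frac{1-\delta}{K'}\,\mathbb P_{\tilde\theta_{i(k)}}+\sum_{k\notin F_0}\frac\delta K\,\rho_{\rm unif}.$$
The log-sum inequality and Lemma 3(i) give
$$\mathbb E\,\mathrm{KL}(\rho_K\|Q)\le\log\frac{1+\lambda^{-2}}{1-\delta}+\frac1\chi+\frac{\mathbb E|F\setminus F_0|}K\log(\lambda T^d)\le\frac K\beta+\frac C\lambda .$$
Now $\mathbb E_{\rho_K}\log(Q/\rho_{\rm unif})=\Gamma-\mathrm{KL}(\rho_K\|Q)$, and $\Lambda\le\mathbb E\Gamma+C$ by Lemma 1. Hence
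$$\mathbb E\log Z\ge(\beta-K)\,\mathbb E\Gamma-CK\log(2\beta/K)-C\beta/\lambda.\tag{11}$$

In the other direction, Lemma 4 at $\alpha=1$ allows $\psi_k=g_w$ in Lemma 5. Together with (6), this gives
$$K\,\mathbb E\bar g\le\mathbb E\,\mathrm{KL}(\nu\|\gamma)=\beta\,\mathbb E\bar g-\mathbb E\log Z .$$
Combining this with (11),
$$(\beta-K)\,\mathbb E[\Gamma-\bar g]\le CK\log(2\beta/K)+C\beta/\lambda.$$
Since $\Gamma-\bar g(w)=\mathcal L(f_w)-\mathcal L(f_K^*)$, this is (2). □

## D. Proofs in Sections 3.2 and 3.3

### D.1. Proof of Theorem 2

The logits $\log(N_{u_nj}+1)$ are approximated by a table machine with $A=b=M=1$. By Proposition 1,
$$\gamma\Big\{w:\ |\log f_w-\log f_{\rm unif}|\le\tfrac1{\beta T}\text{ everywhere}\Big\}\ge e^{-B_0-5}.\tag{12}$$
Thus $\log Z\ge-2B_0$ for every task family, and (6) gives
$$\mathbb E\,\mathrm{KL}(\nu\|\gamma)\le\beta\,\mathbb E\bar g+2B_0.\tag{13}$$
In particular, $\mathbb E\bar g\ge-2B_0/\beta$.

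By Lemma 4, we may apply Lemma 5 to each of
$$g_w,\qquad\tfrac12g_w+\tfrac18V_w,\qquad\tfrac12g_w+\tfrac12\mathrm{Hel}^2(q_w,\rho_{\rm unif}).$$
With the lower bound on $\mathbb E\bar g$, these applications show that, for every fixed law $\gamma'$,
$$\mathrm{Err}(w)\lesssim\frac{B_0}\beta+\frac{\mathbb E\,\mathrm{KL}(\nu\|\gamma')}K.\tag{14}$$

**(i) Noise.** Suppose that $\beta<K$. Lemma 5 gives $K\,\mathbb E\bar g\le\mathbb E\,\mathrm{KL}(\nu\|\gamma)$. The right side is finite by (13), since $\bar g\le d\log T$. Substituting in (13) yields
$$\mathbb E\,\mathrm{KL}(\nu\|\gamma)\le\frac{2B_0K}{K-\beta}.$$
Use (14) with $\gamma'=\gamma$.

**(ii) Capacity.** By the Donsker–Varadhan inequality and (6),
$$\int\frac{\|w\|_2^2}{4\sigma^2}\,d\nu\le\mathrm{KL}(\nu\|\gamma)+\frac W2\log2\le T^C.$$
Let $p$ be the Lebesgue density of $\nu$. By Lemma 2, $\log p$ varies by at most one on a cube of side $(T(1+\|w\|_2))^{-C}$ around $w$. Since $p$ integrates to one, $p(w)\le e\,(T(1+\|w\|_2))^{CW}$. For $\gamma'=\mathcal N(0,T^CI_W)$, Jensen's inequality now gives $\mathrm{KL}(\nu\|\gamma')\lesssim W\log T$. Use (14) again.

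**(iii) Diversity.** Put $\Delta=\mathrm{KL}(\rho_K\|q_w)=\Gamma-\bar g$, so that $\mathbb E\Delta\le\mathbb E\Gamma+2B_0/\beta$. The triangle inequality through $\rho_K$ gives $\mathrm{Hel}^2(q_w,\rho_{\rm unif})\le2\Delta+2\Gamma$. The triangle inequality through $f_K^*$, Pinsker's inequality and the chain rule give $\mathbb E_{\rho_K}v_{f_w}\le4\Delta+4\Gamma$. Finally, $-2B_0/\beta\le\mathbb E\bar g\le\mathbb E\Gamma$. Lemma 1 completes the proof. □

### D.2. Proof of Corollary 1

Let $r=T^{-1/2+\varepsilon/(2d)}$. A sequence drawn from $\rho_{\rm unif}$ is independent of the tasks, so
$$\mathbb E\rho_{\rm unif}(\mathcal A)\le\varrho K(2r)^d\lesssim T^{-\varepsilon/2}.$$
For a sequence drawn from $\rho_K$, apply Chebyshev's inequality to the posterior of its own task, followed by Lemma 3(iii). This gives
$$\mathbb E\rho_K(\mathcal A^c)\le\mathbb E_\Pi\min\Big\{1,\frac C{Tr^2\theta_{\min}^m}\Big\}\to0 .$$

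If $\eta<1$, Theorem 2 gives $\mathrm{Err}(w)\to0$. Part (i) follows from Lemma 1, $\mathrm{TV}\le\mathrm{Hel}$, and $q_w(\mathcal A)\le\rho_{\rm unif}(\mathcal A)+\mathrm{TV}(q_w,\rho_{\rm unif})$.

If $\eta>1$, Theorem 1 gives the loss bound. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing and convexity give
$$\mathrm{kl}\big(\mathbb E\rho_K(\mathcal A)\,\|\,\mathbb Eq_w(\mathcal A)\big)\le\mathbb E\,\mathrm{KL}(\rho_K\|q_w)\le\xi+o(1).$$
Since $\mathbb E\rho_K(\mathcal A)\to1$, it follows that $\mathbb Eq_w(\mathcal A)\ge e^{-\xi}-o(1)$. The remaining claims follow from $\mathrm{TV}(q_w,\rho_{\rm unif})\ge q_w(\mathcal A)-\rho_{\rm unif}(\mathcal A)$ and
$$\mathbb E\,\mathrm{KL}(\rho_{\rm unif}\|q_w)\ge\mathrm{kl}\big(\mathbb E\rho_{\rm unif}(\mathcal A)\,\|\,\mathbb Eq_w(\mathcal A)\big).\qquad\square$$

### D.3. Proof of Theorem 3

By (12),
$$\mathrm{KL}(\nu_\infty\|\gamma)+\beta\int\mathrm{KL}(\rho_{\rm unif}\|q_w)\,d\nu_\infty=-\log\int e^{-\beta\mathrm{KL}(\rho_{\rm unif}\|q_w)}d\gamma\le2B_0 .$$
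This proves the claim about $w_0$.

Let $\nu_t$ be the law of $w_t$ given the tasks, and set
$$\mathcal F_t=\mathrm{KL}(\nu_t\|\gamma)-\beta\int\bar g\,d\nu_t=\mathrm{KL}(\nu_t\|\nu)-\log Z.$$
Data processing shows that $\mathcal F_t$ is nonincreasing. For fixed $w$, the mean of $\bar g(w)$ over the tasks is $-\mathrm{KL}(\rho_{\rm unif}\|q_w)$. The first display therefore says that $\mathbb E\mathcal F_0\le2B_0$.

Thus (13) holds for every $\nu_t$. The derivation of (14) and case (i) in Section D.1 used only (13), so part (i) follows. Part (ii) follows from Corollary 1, because both functionals are bounded. □

## E. Proofs in Section 4

*Proof of Theorem 4.* Write $\eta_k=\beta\pi_k$, $g_k=g_w(\theta_k)$, $V_k=V_w(\theta_k)$ and $F=\{k:\eta_k>1\}$. We have $\varepsilon K\le\beta\le K/\varepsilon$ and $\pi_k\le1/(\varepsilon^2K)$.

Apply Proposition 2 with $\chi=1$ and $\delta=1/2$. For $k\in F_0$,
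$$\mathbb E_{\mathbb P_{\theta_k}}\log(Q/\rho_{\rm unif})\ge\mathrm{KL}(\mathbb P_{\theta_k}\|\rho_{\rm unif})-\log(4K)-1.$$
For every other $k$, the left side is at least $-\log2$. Lemma 3(i),(iv) and Proposition 2(i) show that
$$\beta\,\mathbb E\,\mathbb E_{\rho_\pi}\log(Q/\rho_{\rm unif})\ge\Lambda\sum_{k\in F}\eta_k-CK.$$
Consequently,
$$\mathbb E\log Z\ge\Lambda\sum_{k\in F}(\eta_k-1)-CK.\tag{15}$$

Put $a=\varepsilon/5$. For $k\notin F$, both values $\alpha=\eta_k\pm a$ lie in $[0,1]$ and satisfy $\alpha(1-\alpha)/2\ge a$. Since $e^{a|g|}\le e^{ag}+e^{-ag}$, Lemma 4 shows that
$$\psi_k=\eta_kg_w+a(|g_w|+V_w)-\log2$$
is admissible in Lemma 5. For $k\in F$, take $\psi_k=g_w$. Lemma 5, (6) and (15) give
$$a\sum_{k\notin F}\mathbb E[|g_k|+V_k]+\sum_{k\in F}(\eta_k-1)\,\mathbb E[\Lambda-g_k]\le CK.\tag{16}$$

It remains to control gains above $\Lambda$. Let $\rho_K$ be the equal-weight mixture. Since $\log y\le y$,
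$$(g_k-\Lambda)_+\le\mathbb E_{\mathbb P_{\theta_k}}\frac{q_w}{\rho_K}+e^{-\Lambda}\,\mathbb E_{\mathbb P_{\theta_k}}\frac{\rho_K}{\rho_{\rm unif}} .$$
The sum of the right side over $k$ is $K+Ke^{-\Lambda}\sum_x\rho_K(x)^2/\rho_{\rm unif}(x)$. Its mean is $O(K)$ by Lemma 3(ii). For $k\in F$,
$$(\eta_k-1)(\Lambda-g_k)\ge\varepsilon|g_k-\Lambda|-\tfrac2\varepsilon(g_k-\Lambda)_+ .$$
Substituting into (16) proves the theorem. □

## F. Auxiliary Results

**Fact 1** (Krichevsky & Trofimov, 1981; Csiszár & Shields, 2004, Ch. 6)**.** *For order-$m$ chains with a fixed initial law, $\sum_{x\in[S]^n}\sup_\theta\mathbb P_\theta(x)\le Cn^{d/2}$.*

**Fact 2** (Davidson & Szarek, 2001, Theorem II.13)**.** *Let an $n\times k$ matrix, $n\ge k$, have independent standard Gaussian entries. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt n$.*

**Fact 3** (Reif & Tate, 1992; Hesse et al., 2002)**.** *Comparison, division with remainder, iterated addition and iterated multiplication of binary integers have threshold circuits of constant depth and of size polynomial in the input length. The gates have integer weights bounded by the size.*

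**Lemma 6.** *Fix $C_1$, and represent numbers with $O(\log T)$ binary digits. Constant-depth threshold circuits of size $\lambda\,\mathrm{polylog}(T)$ compute the following to within $T^{-C_1}$: $\log y$ for $T^{-C_1}\le y\le T^{C_1}$, $e^{-y}$ for $y\ge0$, and $\log N!$ for $N\le2T$.*

*Proof.* Each step below is covered by Fact 3.

For the logarithm, write $y=2^k(1-x)$ with $x\in[0,1/2]$, and sum $O(\log T)$ terms of the series for $\log(1-x)$.

For the exponential, output zero if $y>(C_1+1)\log T$. Otherwise sum $O(\log T)$ Taylor terms.

For $\log N!$, use a lookup table when $N\le\lambda$. When $N>\lambda\ge T^c$, a constant number of terms of Stirling's series suffices, because the remainder after $k$ terms is $O_k(N^{-k})$. □

**Lemma 7.** *Let $U=\lfloor T^{\varepsilon/10}\rfloor$, and suppose that one residual coordinate equals 1. Each of the following can be done exactly by $O(1)$ residual feedforward layers, with $o(U)$ neurons and fresh coordinates, and with weights at most $U$.*

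*(i) Evaluate a constant-depth threshold circuit of size $O(T^{\varepsilon/50})$, and convert its $O(\log T)$-digit outputs to real numbers.*

*(ii) For up to $T^{\varepsilon/50}$ input pairs $(y,t)$, where $T^{-C}\le t\le1$ and $y/t\in[z,z+\frac12]$ for an integer $0\le z\le T^C$, output the binary digits of each $z$.*

*Proof.* We first build constant-depth ReLU networks with skip connections, $O(T^{\varepsilon/25})$ neurons, and weights bounded by some $R=T^{O(1)}$.

For (i), an integer $x$ satisfies $\mathbb I\{x\ge0\}=\mathrm{ReLU}(x+1)-\mathrm{ReLU}(x)$. Conversion to real numbers is linear.

For (ii), let $\omega$ be the largest power of two not exceeding $T^{\varepsilon/50}$. Choose a constant $p$ with $T^C<\omega^p$, and put $E=\omega^{p-1}$. For $1\le j<\omega$,
$$v_j:=\mathrm{ReLU}\big(y-(jE-\tfrac12)t\big)-\mathrm{ReLU}(y-jEt)=\tfrac t2\,\mathbb I\{z\ge jE\}.$$
The indicator itself equals $\min\{1,2T^Cv_j\}$, which two ReLUs compute. The bits of the leading base-$\omega$ digit of $z$ are linear combinations of these indicators. Replacing $y$ by $y-2E\sum_jv_j$ removes that digit. Repeat for each of the $p$ digits.

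To reduce the weights, scale every neuron at depth $j$ by $R^{-j}$. By positive homogeneity, all weights become at most one, and the outputs shrink by a known factor $T^{-O(1)}$. Restore this factor with $O(1)$ further layers, each multiplying by at most $U$ and using $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. Finally, let every neuron write to its own fresh residual coordinate. □
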